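\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Sharp Convergence Thresholds for Second and Higher Order Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Qi proved that the second order Markov process $x^{(t)}=Px^{(t-1)}x^{(t-2)}$ on $n$ states converges $R$-linearly when all entries of the transition probability tensor $P$ exceed $\frac1{2n}$. We find the best possible bound of this kind for every order $m\ge2$ and every $n\ge3$. There is an explicit number $\delta_{m,n}$ such that the $m$-th order process converges, for all initial vectors and all tensors with entries at least $\delta$, if and only if $\delta\ge\delta_{m,n}$. Convergence is $R$-linear above the threshold, and at the threshold the worst error has exact order $t^{-1/2}$. For second order chains, $\delta_{2,n}=1/(2n+2+2\sqrt{n+1})$. The power method has the same threshold, and we determine its worst case exactly at every step. This answers a question of Ganikhodzhaev and Rozikov on quadratic stochastic operators. For two states we prove that the second order process converges $R$-linearly for every positive tensor. We also give a convergence test for individual positive tensors which extends the ergodicity coefficient condition of Fasino and Tudisco.
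\vspace{3mm}

\noindent{\bf Key words:} transition probability tensor, higher order Markov chain, power method, quadratic stochastic operator
\vspace{3mm}

\noindent{\bf AMS subject classifications:} 15A69; 15B51; 60J10; 65F15
\end{abstract}

\section{Introduction}

Higher order Markov chains describe sequences in which the next state depends on several earlier ones. The joint law of $m$ consecutive states has $n^m$ entries, so it is often replaced by the product of its marginals \cite{ln,hq,ft}. The result is a nonlinear recursion for probability vectors, and positivity of the transition probabilities no longer guarantees that it converges.

Let $m,n\ge2$, and let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$. We write $e$ for the vector of ones and $e_i$ for the $i$-th unit vector. A {\em transition probability tensor} of an $m$-th order chain is an array $P=(p_{ij_1\cdots j_m})$ whose {\em columns} $(p_{ij_1\cdots j_m})_{i=1}^n$ all lie in $\Delta_n$. For $x^1,\ldots,x^m\in\Delta_n$, put
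\[
(Px^1\cdots x^m)_i=\sum_{j_1,\ldots,j_m=1}^np_{ij_1\cdots j_m}x^1_{j_1}\cdots x^m_{j_m},\qquad F_P(x)=Px\cdots x .
\]
Given $x^{(0)},\ldots,x^{(m-1)}\in\Delta_n$, the {\em $m$-th order Markov process} is
\begin{equation}\label{proc}
x^{(t)}=Px^{(t-1)}x^{(t-2)}\cdots x^{(t-m)},\qquad t\ge m .
\end{equation}
The {\em power method} is the iteration $x^{(t)}=F_P(x^{(t-1)})$. A limit of either sequence is a fixed point of $F_P$ in $\Delta_n$, and such a point exists by Brouwer's theorem. For $0<\delta<1/n$, let $\PP_\delta$ be the set of transition probability tensors with all entries at least $\delta$. Throughout,
\[
\alpha=1-n\delta .
\]

Hu and Qi \cite{hq} proved that, for $m=2$ and $\delta>\frac1{2n}$, the process \eqref{proc} converges $R$-linearly with factor $\sqrt{2\alpha}$ from initial vectors that are at least $\delta e$. Fasino and Tudisco \cite{ft} removed the restriction on the initial vectors and replaced $2\alpha$ by a sum of two ergodicity coefficients. In terms of the smallest entry, their condition is again $\delta>\frac1{2n}$. For the power method of order $m$, the results of Li and Ng \cite{ln} and of Gleich, Lim and Yu \cite{gly} give convergence when $\alpha<1/m$. Other sufficient conditions use finer information about the chain; see \cite{llnv,hsu}. The bound $\frac1{2n}$ also appears in the theory of quadratic stochastic operators \cite{gs}. There, Ganikhodzhaev and Rozikov \cite[Problem 12]{gr} asked for the smallest lower bound on the entries that forces the power method to converge when $m=2$ and $n\ge3$.

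We determine the optimal bound $\delta_{m,n}$ for all $m\ge2$ and $n\ge3$, both for the process \eqref{proc} and for the power method. In the case of \cite{hq} it is
\[
\delta_{2,n}=\frac1{2\left(n+1+\sqrt{n+1}\right)} .
\]
The gain grows with the order. For fixed $n\ge3$ and large $m$, the largest admissible $\alpha$ is asymptotic to $\sqrt{\pi/(mn)}$, whereas the results above require $\alpha<1/m$.

The proof follows two distances at once, total variation and the largest relative difference of coordinates. A pair of vectors with bounds on both can be simulated from a pair on three points. This fact comes from the work of Ghazi and Issa \cite{gi} on differential privacy, which builds on \cite{kov}. We show that one tensor, a majority vote with abstentions, is the worst case for both distances at every step. The extremal role of majority for two symbols and odd $m$ is known from the theory of noisy formulas \cite{hw,es}. For $m=2$ and $n=3$, our voting rule is the undecided-state dynamics \cite{aae}, whose noisy version is studied in \cite{dcn}. Tan, Ho and Chuang \cite{thc} showed that a two-input ternary gate can sustain two states when the error probability $2\delta$ is below $1/6$. This corresponds to the non-uniqueness half of $\delta_{2,3}=1/12$.

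Section 2 contains the comparison principle and the threshold. Section 3 gives the exact worst case of the power method. Section 4 contains the main result, Theorem \ref{main}, on the process \eqref{proc}. It also settles the case $m=n=2$, where positivity alone suffices, and gives a test for individual positive tensors. Examples are in Section 5. We do not determine the threshold for $n=2$ and $m\ge3$.

\section{Uniqueness and the threshold}

We first treat an arbitrary order $m$, and then make the formulas explicit for $m=2$.

\subsection{General case}

For $s,\rho\in[0,1]$, put
\[
d=s\rho,\qquad a=\frac{s+d}2,\qquad b=\frac{s-d}2,\qquad c=1-s .
\]
Let $\xi_1,\ldots,\xi_m$ be independent, taking the values $1,-1,0$ with probabilities $a,b,c$. Let $W=\xi_1+\cdots+\xi_m$ and $f_\pm=\Pr(\pm W>0)$. Define
\[
G(s,\rho)=\frac{f_+-f_-}{d},\qquad T(s,\rho)=f_++f_-,\qquad H=\frac{sG-T}2 ,
\]
with $G$ extended by continuity to $d=0$. Then
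\begin{equation}\label{Hid}
bf_+-af_-=dH(s,\rho).
\end{equation}
Using the symmetric law $\rho=0$, define also
\begin{equation}\label{gh}
g(s)=\frac{\E|W|}{s},\qquad h(s)=\E(W-1)_+ .
\end{equation}

\begin{Lemma}\label{scalar}
The functions $G,T,H$ are polynomials in $s$ and $\rho^2$, and the following hold.
\begin{itemize}
\item[(i)] $G(s,0)=g(s)$ and $H(s,0)=h(s)$.
\item[(ii)] $g(0)=m$ and $g'<0$ on $[0,1)$. Also $h(0)=0$, and $h$ is strictly increasing on $[0,1]$.
\item[(iii)] If $s,\rho>0$, then $0<G(s,\rho)\le g(s)$ and $H(s,\rho)<h(s)$. If $0<s<1$, the coefficient of $\rho^2$ is nonpositive in $G$ and positive in $T$.
\item[(iv)] $|\partial_sT(s,0)|<g(s)$ for $0<s<1$.
\end{itemize}
\end{Lemma}

\pf Let $K$ be the number of nonzero $\xi_l$, which is binomial with parameters $m$ and $s$. Put $\gamma_j=\binom{2j}j4^{-j}$. The function $\E[\sgn W\mid K=k]$ vanishes at $\rho=0$. For $k\ge1$, its derivative in $\rho$ is $\frac k2\E[\sgn(U+1)-\sgn(U-1)]$, where $U$ is a sum of $k-1$ independent signs of mean $\rho$. For $k\in\{2j+1,2j+2\}$ this equals $(2j+1)\gamma_j(1-\rho^2)^j$. Hence
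\begin{align*}
sG&=\sum_{j\ge0}\Pr(K\in\{2j+1,2j+2\})\,(2j+1)\gamma_j\,\frac1\rho\int_0^\rho(1-r^2)^j\,dr,\\
T&=1-\sum_{j\ge0}\Pr(K=2j)\,\gamma_j(1-\rho^2)^j .
\end{align*}
So $G,T,H$ are polynomials in $s$ and $\rho^2$, $G$ is positive and nonincreasing in $\rho$, and $T$ is nondecreasing in $\rho$. For $s>0$, the event $K=m$ makes one of these monotonicities strict. For $0<s<1$, the event $K=2$ gives $T$ a positive coefficient of $\rho^2$. Thus (iii) will follow from (i).

Now take $\rho=0$ and let $W'=W-\xi_m$. Differentiating $\E\sgn W$ in $\rho$ gives
\[
sG(s,0)=\frac{ms}2\E[\sgn(W'+1)-\sgn(W'-1)]=m\E[\xi_m\sgn W]=\E|W| .
\]
Consequently $H(s,0)=\frac12\E(|W|-1)_+=h(s)$, which proves (i). The same display, and differentiation of $\Pr(W=0)$ in $s$, give
\begin{align*}
g(s)&=m\,[\Pr(W'=0)+\Pr(W'=1)],\\
\partial_sT(s,0)&=m\,[\Pr(W'=0)-\Pr(W'=1)].
\end{align*}
Both probabilities are positive for $0<s<1$, which proves (iv).

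If $W'$ has $k$ nonzero terms, the conditional probability of $W'\in\{0,1\}$ is $\gamma_{\lceil k/2\rceil}$. This is nonincreasing in $k$, and it drops from $1$ to $\frac12$ between $k=0$ and $k=1$. So $g(0)=m$ and $g'(s)\le-\frac12m(m-1)(1-s)^{m-2}$. Finally, $\E[(W-1)_+\mid K=k]$ is nondecreasing in $k$ by Jensen's inequality. It is $0$ for $k\le1$ and $\frac14$ for $k=2$. This proves (ii). \ep

For $x,y\in\Delta_n$, define
\[
D(x,y)=\frac12\|x-y\|_1,\qquad R(x,y)=\max_i\frac{|x_i-y_i|}{x_i+y_i},
\]
with $0/0=0$. Then $D\le R\le1$. For $0<d\le\rho\le1$, we call $(x,y)$ {\em $(d,\rho)$-close} if $D(x,y)\le d$ and $R(x,y)\le\rho$. With $s=d/\rho$ and $a,b,c$ as above, the second condition says that $bx\le ay$ and $by\le ax$. Every pair is $(1,1)$-close.

For $\omega\in\{-1,0,1\}^m$, let $W(\omega)=\sum_l\omega_l$ and $\pi(\omega)=\Pr((\xi_1,\ldots,\xi_m)=\omega)$. The representation \eqref{rep} below is the three-point simulation of \cite{gi}. We include a direct proof.

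\begin{Lemma}\label{expand}
Suppose that $(x^l,y^l)$ is $(d,\rho)$-close for $l=1,\ldots,m$. There are $v^l_{-1},v^l_0,v^l_1\in\Delta_n$ such that the vectors $q(\omega)=Pv^1_{\omega_1}\cdots v^m_{\omega_m}$ satisfy
\[
Px^1\cdots x^m=\sum_\omega\pi(\omega)q(\omega),\qquad Py^1\cdots y^m=\sum_\omega\pi(-\omega)q(\omega).
\]
Moreover, for $b/a\le\theta\le1$, the weight $\theta\pi(\omega)-\pi(-\omega)$ is nonnegative if $W(\omega)>0$ and nonpositive otherwise.
\end{Lemma}

\pf Let $(x,y)$ be $(d,\rho)$-close. The vectors $w_{\pm1}=(\pm(x-y))_+/d$ both have coordinate sum $\beta=D(x,y)/d\le1$. Put
\[
r=x-aw_1-bw_{-1}=y-bw_1-aw_{-1}.
\]
If $x_i\ge y_i$, then $r_i=(ay_i-bx_i)/d\ge0$, and the other case is symmetric. The coordinate sum of $r$ is $1-s\beta=c+s(1-\beta)$. Choose $v_0\in\Delta_n$ with $r=(1-s\beta)v_0$, and let $v_{\pm1}=w_{\pm1}+(1-\beta)v_0\in\Delta_n$. Then
\begin{equation}\label{rep}
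x=av_1+bv_{-1}+cv_0,\qquad y=bv_1+av_{-1}+cv_0 .
\end{equation}
The two expansions follow by multilinearity.

If $W(\omega)>0$, then $\pi(-\omega)=(b/a)^{W(\omega)}\pi(\omega)\le\theta\pi(\omega)$. If $W(\omega)\le0$, then $\pi(\omega)\le\pi(-\omega)$. \ep

From here through Section 4.1, we assume that $n\ge3$. We define a tensor $S_\delta\in\PP_\delta$ as follows. Give state $1$ the vote $+1$, state $2$ the vote $-1$, and every other state the vote $0$. The column of $S_\delta$ indexed by $(j_1,\ldots,j_m)$ is $\delta e+\alpha e_i$, where $i=1$, $2$ or $3$ according as the total vote of $j_1,\ldots,j_m$ is positive, negative or zero. The map $F_{S_\delta}$ depends only on the first two coordinates, and it commutes with the matrix $J$ that exchanges them.

Let $z^{(t)}=F_{S_\delta}^t(e_1)$, with first two coordinates $a_t$ and $b_t$. Put $s_t=a_t+b_t$, $d_t=a_t-b_t$ and $\rho_t=d_t/s_t$. Then $s_0=d_0=\rho_0=1$ and
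\begin{equation}\label{rec}
d_{t+1}=\alpha G(s_t,\rho_t)\,d_t,\qquad s_{t+1}=2\delta+\alpha T(s_t,\rho_t).
\end{equation}
In particular, $d_t>0$ and $s_t\ge2\delta$. Also $D(z^{(t)},Jz^{(t)})=d_t$ and $R(z^{(t)},Jz^{(t)})=\rho_t$.

\begin{Lemma}\label{comp}
The sequences $d_t$ and $\rho_t$ are nonincreasing. If $P\in\PP_\delta$ and the pairs $(x^l,y^l)$, $l=1,\ldots,m$, are $(d_t,\rho_t)$-close, then $X=Px^1\cdots x^m$ and $Y=Py^1\cdots y^m$ are $(d_{t+1},\rho_{t+1})$-close.
\end{Lemma}

\pf {\bf I}. The second assertion holds for every $t$ with $\rho_{t+1}\le\rho_t$.

Apply Lemma \ref{expand}. Each $q(\omega)$ is a convex combination of columns of $P$, so $q(\omega)=\delta e+\alpha q'(\omega)$ with $q'(\omega)\in\Delta_n$. Let $I$ be a nonempty set of states and let $b_t/a_t\le\theta\le1$. Since $0\le\sum_{i\in I}q'_i(\omega)\le1$, the signs of the weights give
\[
\sum_{i\in I}(\theta X_i-Y_i)\le(\theta-1)\delta|I|+\alpha(\theta f_+-f_-)\le\theta a_{t+1}-b_{t+1}.
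\]
Here $f_\pm$ are evaluated at $(s_t,\rho_t)$, and we used $a_{t+1}=\delta+\alpha f_+$ and $b_{t+1}=\delta+\alpha f_-$. Taking $\theta=1$ gives $D(X,Y)\le d_{t+1}$. The value $\theta=b_{t+1}/a_{t+1}$ is allowed because $\rho_{t+1}\le\rho_t$. With $I=\{i\}$, it gives $b_{t+1}X_i\le a_{t+1}Y_i$. Exchanging $X$ and $Y$, we obtain $R(X,Y)\le\rho_{t+1}$.

{\bf II}. $d_{t+1}\le d_t$ and $\rho_{t+1}\le\rho_t$ for all $t$.

This is clear for $t=0$. If it holds for $t$, then $(z^{(t+1)},Jz^{(t+1)})$ is $(d_t,\rho_t)$-close. By {\bf I} with $P=S_\delta$, the pair $(z^{(t+2)},Jz^{(t+2)})$ is $(d_{t+1},\rho_{t+1})$-close. This is the claim for $t+1$. \ep

We can now define the threshold. The function $g-1-nh$ is strictly decreasing and is positive at $0$. It is negative at $1$, since $g(1)=T(1,0)+2h(1)<1+nh(1)$. So there is a unique $\bar s\in(0,1)$ with $g(\bar s)=1+nh(\bar s)$. Set
\begin{equation}\label{thr}
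\delta_{m,n}=\frac{h(\bar s)}{g(\bar s)},\qquad \alpha_{m,n}=1-n\delta_{m,n}=\frac1{g(\bar s)} .
\end{equation}
The quantities $1/\alpha$ and $\delta/\alpha$ are strictly increasing in $\delta$. At $\delta=\delta_{m,n}$ they equal $g(\bar s)$ and $h(\bar s)$, respectively.

\begin{Theorem}\label{uniq}
Let $m\ge2$ and $n\ge3$. If $\delta\ge\delta_{m,n}$, then $d_t\to0$, and $F_P$ has exactly one fixed point in $\Delta_n$ for every $P\in\PP_\delta$. If $\delta<\delta_{m,n}$, then $z^{(t)}$ converges to a fixed point $z$ of $F_{S_\delta}$ with $Jz\ne z$.
\end{Theorem}

\pf From \eqref{rec} and the definition of $H$,
\begin{equation}\label{ratios}
\frac{d_{t+1}}{d_t}=\alpha G(s_t,\rho_t),\qquad
s_{t+1}\Bigl(1-\frac{\rho_{t+1}}{\rho_t}\Bigr)=2\bigl(\delta-\alpha H(s_t,\rho_t)\bigr).
\end{equation}
By Lemma \ref{comp}, it follows that
\begin{equation}\label{ineq}
\alpha G(s_t,\rho_t)\le1,\qquad \alpha H(s_t,\rho_t)\le\delta .
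\end{equation}

{\bf I}. Let $\delta\ge\delta_{m,n}$, and suppose that $\lim d_t>0$. Then $\rho_t\to\rho>0$ and $s_t\to s>0$. Letting $t\to\infty$ in \eqref{ratios} and using Lemma \ref{scalar}(iii), we get
\[
g(s)\ge G(s,\rho)=1/\alpha\ge g(\bar s),\qquad h(s)>H(s,\rho)=\delta/\alpha\ge h(\bar s).
\]
The first inequality gives $s\le\bar s$ and the second gives $s>\bar s$. Hence $d_t\to0$. By Lemma \ref{comp}, any two fixed points of $F_P$ are $(d_t,\rho_t)$-close for all $t$, so they coincide.

{\bf II}. Let $\delta<\delta_{m,n}$, and suppose that $d_t\to0$. Then $\rho_t\le d_t/(2\delta)\to0$. By \eqref{ineq}, a limit point $s$ of $s_t$ satisfies
\[
g(s)\le1/\alpha<g(\bar s),\qquad h(s)\le\delta/\alpha<h(\bar s).
\]
These give $s>\bar s$ and $s<\bar s$, a contradiction. So $d_t$ and $\rho_t$ have positive limits. Then $a_t$ and $b_t$ converge to different numbers, and $z^{(t)}$ converges as claimed. \ep

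\begin{Proposition}\label{size}
For $m\ge2$ and $n\ge3$ we have $\alpha_{m,n}>1/m$. For fixed $n\ge3$, $\alpha_{m,n}\sim\sqrt{\pi/(mn)}$ as $m\to\infty$.
\end{Proposition}

\pf The first claim follows from $g(\bar s)<g(0)=m$. Since $g(1)\to\infty$ as $m\to\infty$, we have $\alpha_{m,n}\le1/g(1)\to0$. The equations $g(\bar s)=1+nh(\bar s)$ and $2h(\bar s)=\bar sg(\bar s)-T(\bar s,0)$ give
\[
\bar s=\frac2n(1-\alpha_{m,n})+\alpha_{m,n}T(\bar s,0)\longrightarrow\frac2n .
\]
Thus $W/\sqrt{m\bar s}$ is asymptotically standard normal. Its second moment is $1$, so $\E|W|\sim\sqrt{2m\bar s/\pi}$. Hence $g(\bar s)\sim\sqrt{mn/\pi}$. \ep

\subsection{Third order tensors}

For a second order chain, $f_+=a^2+2ac$ and $f_-=b^2+2bc$. Therefore $G=g=2-s$ and $h=s^2/4$, and \eqref{rec} becomes
\begin{equation}\label{rec2}
d_{t+1}=\alpha(2-s_t)d_t,\qquad s_{t+1}=2\delta+\alpha\Bigl(2s_t-\frac32s_t^2+\frac12d_t^2\Bigr).
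\end{equation}
The equation $2-s=1+ns^2/4$ has the positive root $\bar s=2/(1+\sqrt{n+1})$. Substitution in \eqref{thr} yields
\begin{equation}\label{thr2}
\delta_{2,n}=\frac1{2\left(n+1+\sqrt{n+1}\right)} .
\end{equation}

\section{Worst-case convergence of the power method}

Lemma \ref{comp} identifies the worst tensor and the worst initial vectors for the power method. It remains to find the asymptotics of $d_t$. Put $\psi(s)=2\delta+\alpha T(s,0)$.

\begin{Theorem}\label{power}
Let $m\ge2$, $n\ge3$ and $0<\delta<1/n$. For every $t\ge0$,
\begin{equation}\label{exact}
\max_{P\in\PP_\delta}\ \max_{x,y\in\Delta_n}\|F_P^t(x)-F_P^t(y)\|_1=2d_t .
\end{equation}
If $\delta\ge\delta_{m,n}$, then $\psi$ has a unique fixed point $s_*\in[0,1]$ with $\alpha g(s_*)\le1$. Write $\lambda=\alpha g(s_*)$.
\begin{itemize}
\item[(i)] If $\delta>\delta_{m,n}$, then $0<\lambda<\min\{1,m\alpha\}$ and $d_t\sim C\lambda^t$ for some $C>0$.
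\item[(ii)] If $\delta=\delta_{m,n}$, then $s_*=\bar s$ and $d_t\sim Ct^{-1/2}$ for some $C>0$.
\item[(iii)] If $\delta<\delta_{m,n}$, the power method has an orbit of least period two for some $P\in\PP_\delta$ that is symmetric in $j_1,\ldots,j_m$.
\end{itemize}
\end{Theorem}

\pf Lemma \ref{comp} gives the upper bound in \eqref{exact}. Equality holds for $P=S_\delta$, $x=e_1$ and $y=e_2$. For (iii), let $P$ be $S_\delta$ with its first two output states exchanged. Then $F_P=JF_{S_\delta}$ exchanges the points $z$ and $Jz$ of Theorem \ref{uniq}. Assume now that $\delta\ge\delta_{m,n}$, so that $\rho_t\to0$.

{\bf I}. The sequence $s_t$ converges.

We have $s_{t+1}=\psi(s_t)+O(\rho_t^2)$. So the compact set $\Omega$ of limit points of $s_t$ satisfies $\psi(\Omega)=\Omega$. By \eqref{ineq}, it lies in the interval $I=\{s\in[0,1]:\alpha g(s)\le1\}$. By Lemma \ref{scalar}(iv), $\psi$ strictly decreases the distance between distinct points of $I$. Considering preimages in $\Omega$ of $\min\Omega$ and $\max\Omega$, we see that $\Omega$ is a single point $s_*$. This is the only fixed point of $\psi$ in $I$. Since $2\delta\le\psi\le2\delta+\alpha<1$, we have $0<s_*<1$. Therefore $|\psi'(s_*)|<1$ and $0<\lambda<m\alpha$.

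{\bf II}. $\lambda=1$ if and only if $\delta=\delta_{m,n}$.

The identity $T(s,0)=sg(s)-2h(s)$ gives
\[
\psi(s)-s=(\alpha g(s)-1)s+2(\delta-\alpha h(s)).
\]
If $\lambda=1$, then $g(s_*)=1/\alpha$ and $h(s_*)=\delta/\alpha$. Hence $g(s_*)=1+nh(s_*)$, so $s_*=\bar s$ and $\delta=\delta_{m,n}$. Conversely, if $\delta=\delta_{m,n}$, then $\bar s$ is a fixed point of $\psi$ in $I$ and $\alpha g(\bar s)=1$.

{\bf III}. Proof of (i).

Here $d_{t+1}/d_t\to\lambda<1$, so $d_t$ and $\rho_t$ decay geometrically. So does $s_t-s_*$, because $|\psi'(s_*)|<1$. Thus $\sum_t|\alpha G(s_t,\rho_t)-\lambda|<\infty$. The product of the positive numbers $\alpha G(s_t,\rho_t)/\lambda$ therefore has a finite positive limit.

{\bf IV}. Proof of (ii).

Here $d_{t+1}/d_t\to1$ and $\rho_{t+1}/\rho_t\to1$. By Lemma \ref{scalar}(iii), the coefficients of $\rho^2$ in $T(\bar s,\rho)$ and $G(\bar s,\rho)$ are numbers $T_1>0$ and $-G_1\le0$. The ratio $w_t=(s_t-\bar s)/\rho_t^2$ satisfies
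\[
w_{t+1}=(\psi'(\bar s)+o(1))w_t+\alpha T_1+o(1).
\]
Since $|\psi'(\bar s)|<1$, it converges to $w=\alpha T_1/(1-\psi'(\bar s))>0$. It follows that
\[
1-\frac{d_{t+1}}{d_t}=\alpha\bigl(|g'(\bar s)|w+G_1+o(1)\bigr)\rho_t^2 .
\]
As $\rho_t\sim d_t/\bar s$, the difference $d_{t+1}^{-2}-d_t^{-2}$ tends to $2\alpha(|g'(\bar s)|w+G_1)/\bar s^2$. This limit is positive by Lemma \ref{scalar}(ii), and (ii) follows. \ep

For $m=2$, the equation $\psi(s)=s$ is quadratic, and its positive root gives
\begin{equation}\label{lam2}
\lambda=\frac{4\alpha+1-\sqrt{(2\alpha-1)^2+12\alpha\delta}}3 .
\end{equation}
A quadratic stochastic operator is a map $F_P$ with $m=2$ and $p_{ijk}=p_{ikj}$. Theorems \ref{uniq} and \ref{power} thus answer \cite[Problem 12]{gr}.

\begin{Corollary}
Let $n\ge3$. The smallest number $\beta$ such that all trajectories converge for every quadratic stochastic operator on $\Delta_n$ with all coefficients greater than $\beta$ is $1/(2n+2+2\sqrt{n+1})$. The answer is the same if the trajectories are required to have a common limit.
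\end{Corollary}

\section{Convergence of the Markov process}

Convergence of the power method does not by itself give convergence of \eqref{proc}. However, Lemma \ref{comp} allows the $m$ pairs of arguments to differ, so it applies to the process as well.

\subsection{Three or more states}

\begin{Theorem}\label{main}
Let $m\ge2$, $n\ge3$ and $0<\delta<1/n$. If $\delta\ge\delta_{m,n}$, then for every $P\in\PP_\delta$ and all initial vectors in $\Delta_n$, the process \eqref{proc} converges to the unique fixed point $x^*$ of $F_P$, and
\begin{equation}\label{bound}
\|x^{(t)}-x^*\|_1\le2d_{\lfloor t/m\rfloor},\qquad t\ge0 .
\end{equation}
More precisely, the following hold.
\begin{itemize}
\item[(i)] If $\delta>\delta_{m,n}$, the error is $O(\lambda^{t/m})$, where $\lambda<\min\{1,m\alpha\}$ is the number in Theorem \ref{power}.
\item[(ii)] If $\delta=\delta_{m,n}$, the error is $O(t^{-1/2})$. For $P=S_\delta$ with all initial vectors equal to $e_1$, it is at least a positive constant times $t^{-1/2}$ for large $t$.
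\item[(iii)] If $\delta<\delta_{m,n}$, the process has an orbit of least period two for some $P\in\PP_\delta$.
\end{itemize}
The constants in the upper bounds depend only on $m$, $n$ and $\delta$.
\end{Theorem}

\pf {\bf I}. The upper bounds.

We claim that $(x^{(t)},x^*)$ is $(d_k,\rho_k)$-close for $k=\lfloor t/m\rfloor$. This is trivial for $t<m$. For $t\ge m$ and $1\le l\le m$, we have $\lfloor(t-l)/m\rfloor\ge k-1$. By induction and the monotonicity in Lemma \ref{comp}, each pair $(x^{(t-l)},x^*)$ is $(d_{k-1},\rho_{k-1})$-close. Lemma \ref{comp} then proves the claim, and hence \eqref{bound}. The rates follow from Theorem \ref{power}.

{\bf II}. The periodic orbit.

Define $P\in\PP_\delta$ by
\[
Px^1x^2\cdots x^m=S_\delta(Jx^1)(J^2x^2)\cdots(J^mx^m).
\]
With $z$ as in Theorem \ref{uniq}, the sequence $x^{(t)}=J^tz$ satisfies \eqref{proc}. This proves (iii).

{\bf III}. The lower bound in (ii).

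Let $P=S_\delta$ with $\delta=\delta_{m,n}$, and start from $e_1,\ldots,e_1$. Here $x_1^*=x_2^*=\bar s/2$. Put $\hat s_t=x^{(t)}_1+x^{(t)}_2$ and $\hat d_t=x^{(t)}_1-x^{(t)}_2$. Then
\[
\hat d_t=\alpha\,\E\sgn W,\qquad \hat s_t=2\delta+\alpha\Pr(W\ne0),
\]
where the independent summands $\xi_l$ now have $\Pr(\xi_l=\pm1)=(\hat s_{t-l}\pm\hat d_{t-l})/2$. The right-hand sides are polynomials, symmetric in the $m$ pairs $(\hat s_{t-l},\hat d_{t-l})$. When all $\hat d_{t-l}$ change sign, the first is odd and the second is even. The first is nondecreasing in each $\hat d_{t-l}$, and it is strictly increasing in one of them when the others vanish. Hence $\hat d_t>0$ for all $t$.

For $t\ge m$, define
\[
M_t=\frac1m\sum_{l=1}^m\hat d_{t-l},\qquad V_t=\sum_{l=1}^m(m+1-l)\hat d_{t-l},\qquad E_t=\max_{1\le l\le m}|\hat s_{t-l}-\bar s| .
\]
Then $M_t\le V_t\le m^2M_t$ and $V_{t+1}-V_t=m(\hat d_t-M_t)$. By {\bf I}, $V_t$ and $E_t$ tend to $0$.

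We expand the two polynomials at $\hat s_{t-l}=\bar s$, $\hat d_{t-l}=0$. By symmetry, the derivative of $\hat s_t$ in each $\hat s_{t-l}$ is $\psi'(\bar s)/m$. Likewise, the derivative of $\hat d_t$ in each $\hat d_{t-l}$ is $\alpha g(\bar s)/m=1/m$. Fix $\eta$ with $|\psi'(\bar s)|<\eta<1$. Using the parities, we get for large $t$
\begin{equation}\label{loc}
|\hat s_t-\bar s|\le\eta E_t+CV_t^2,\qquad |\hat d_t-M_t|\le CV_t(E_t+V_t^2).
\end{equation}
The second estimate shows that $V_{t+1}/V_t\to1$ and $\hat d_t/M_t\to1$. By the first, the ratio $w_t=|\hat s_t-\bar s|/V_t^2$ eventually satisfies $w_t\le\eta'\max_lw_{t-l}+C$ with $\eta'<1$. So $w_t$ is bounded, and $E_t=O(V_t^2)$. The second estimate now gives $V_{t+1}=V_t(1+O(V_t^2))$, and therefore $V_t^{-2}=O(t)$. Since $\|x^{(t)}-x^*\|_1\ge\hat d_t\ge V_t/(2m^2)$ for large $t$, the proof is complete. \ep

For $m=2$, Theorem \ref{main} lowers the bound $\frac1{2n}$ of \cite{hq} to the optimal value \eqref{thr2}. It also replaces the factor $\sqrt{2\alpha}$ by the smaller factor $\sqrt\lambda$, with $\lambda$ given by \eqref{lam2}. The factor $\lambda$ is exact for the power method. We do not claim that $\lambda^{1/m}$ is the best factor for the process.

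\subsection{Two states}

The tensor $S_\delta$ needs a third state to record ties. Without it, the second order process has no positive threshold. Uniqueness of the fixed point in this case is \cite[Proposition 1]{hq}.

\begin{Theorem}\label{two}
Let $m=n=2$, and let all entries of $P$ be positive. From any initial vectors in $\Delta_2$, the process \eqref{proc} converges $R$-linearly to the unique fixed point of $F_P$.
\end{Theorem}

\pf The first coordinates $u_t=x_1^{(t)}$ satisfy $u_{t+1}=\phi(u_t,u_{t-1})$, where $\phi:[0,1]^2\to(0,1)$ is affine in each variable. Write $\phi_{ij}=\phi(i,j)$ for $i,j\in\{0,1\}$, and put
\[
A(v)=\phi(1,v)-\phi(0,v),\qquad B(u)=\phi(u,1)-\phi(u,0).
\]
These affine functions have absolute value less than $1$ on $[0,1]$. The polynomial $\phi(u,u)-u$ has degree at most two, is positive at $0$ and is negative at $1$. So it has exactly one root $u^*$ in $[0,1]$, and its derivative there is negative.

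Let $u_-=\liminf u_t>0$ and $u_+=\limsup u_t<1$. In {\bf I}--{\bf III} we assume that $u_-<u_+$ and derive a contradiction.

{\bf I}. $A\le0$ and $B\le0$ on $[u_-,u_+]$.

The maximum of $\phi$ on $[u_-,u_+]^2$ is at least $u_+$, and the minimum is at most $u_-$. Both are attained at corners. The values at adjacent corners differ by less than $u_+-u_-$. The same is true of the corners $(u_+,u_-)$ and $(u_-,u_+)$, because
\[
\phi(u_+,u_-)-\phi(u_-,u_+)=(\phi_{10}-\phi_{01})(u_+-u_-).
\]
A maximum at $(u_+,u_+)$ and a minimum at $(u_-,u_-)$ would give $u_+\le u^*\le u_-$. So the maximum is at $(u_-,u_-)$ and the minimum is at $(u_+,u_+)$. Hence $A$ and $B$ are nonpositive at $u_-$ and $u_+$, and therefore between them.

{\bf II}. A consequence of taking two steps.

We have $u_{t+2}=\Psi(u_t,u_{t-1})$, where
\[
\Psi(u,v)=\phi(\phi(u,v),u)=(1-v)N(u)+v(1-M(u)),
\]
with $N(u)=\phi(\phi(u,0),u)$ and $M(u)=1-\phi(\phi(u,1),u)$. The slope of $\Psi$ in $v$ is $A(u)B(u)$, which is nonnegative for $u\in[u_-,u_+]$. Passing to subsequences, we find $u',u''\in[u_-,u_+]$ with $u_+\le\Psi(u',u_+)$ and $u_-\ge\Psi(u'',u_-)$. That is,
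\begin{equation}\label{odds}
\frac{u_+}{1-u_+}\le\frac{N(u')}{M(u')},\qquad \frac{u_-}{1-u_-}\ge\frac{N(u'')}{M(u'')} .
\end{equation}

{\bf III}. As a function of $\log\frac u{1-u}$, the quantity $\log(N/M)$ has derivative in $(-1,1)$.

Write $N(u)=N_0(1-u)^2+N_1u(1-u)+N_2u^2$, and similarly for $M$. Then
\[
N_0=\phi(\phi_{00},0),\qquad N_1=\phi(\phi_{00},1)+\phi(\phi_{10},0),\qquad N_2=\phi(\phi_{10},1)
\]
are positive, and
\[
N_1-N_0=\phi(\phi_{00},1)+A(0)^2>0,\qquad N_1-N_2=\phi(\phi_{10},0)-A(0)A(1).
\]
The last expression is positive if $A(0)A(1)\le0$. Otherwise $A(0)$ and $A(1)$ are both negative, by {\bf I}. In that case
\[
\phi(\phi_{10},0)=\phi_{10}(1+A(0))+|A(0)|>A(0)A(1).
\]
So $N_1>\max\{N_0,N_2\}$. Exchanging the two states replaces $\phi(u,v)$ by $1-\phi(1-u,1-v)$, $A(v)$ by $A(1-v)$, and $N(u)$ by $M(1-u)$. Hence the $M_j$ are positive and $M_1>\max\{M_0,M_2\}$.

With $y=u/(1-u)$, we have $N/M=\sum_iN_iy^i/\sum_jM_jy^j$. Thus
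\[
1\pm\frac{d\log(N/M)}{d\log y}=\frac{\sum_{i,j=0}^2\bigl(1\pm(i-j)\bigr)N_iM_jy^{i+j}}{\sum_{i,j=0}^2N_iM_jy^{i+j}} .
\]
The only negative term in the numerator is $-N_0M_2y^2$ for the upper sign, and $-N_2M_0y^2$ for the lower sign. In both cases it is outweighed by $N_1M_1y^2$. This proves {\bf III}.

Since $u'$ and $u''$ lie in $[u_-,u_+]$, statement {\bf III} contradicts \eqref{odds}. Therefore $u_t$ converges, and its limit is $u^*$.

{\bf IV}. The rate.

Let $A^*=A(u^*)$ and $B^*=B(u^*)$. The linearization at $u^*$ has characteristic polynomial $\mu^2-A^*\mu-B^*$. We have $|B^*|<1$ and $B^*-A^*=\phi_{01}-\phi_{10}<1$. Also $A^*+B^*<1$, by the sign of the derivative of $\phi(u,u)-u$ at $u^*$. These three inequalities put both roots in the open unit disc, so the convergence is $R$-linear. \ep

\subsection{A test for an individual tensor}

The smallest entry can be replaced by quantities that reflect more of the tensor. Let $m,n\ge2$ and let $P$ be positive. Let $\tau<1$ be the largest distance $D$ between two columns of $P$. Let $\kappa$ be the largest ratio of two entries of $P$ with the same first index. For $m=2$, also put
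\[
\tau_1=\frac12\max_{j,j',k}\sum_i|p_{ijk}-p_{ij'k}|,\qquad \tau_2=\frac12\max_{j,k,k'}\sum_i|p_{ijk}-p_{ikk'}^{\,\circ}|,
\]
where $p^{\,\circ}_{ikk'}$ stands for $p_{ijk'}$; that is, $\tau_1$ compares columns that differ only in the index $j$, and $\tau_2$ compares columns that differ only in the index $k$. These are the ergodicity coefficients of \cite{ft}. Define
\[
L(s)=\begin{cases}(1-s)(\tau_1+\tau_2)+s\tau,& m=2,\\ \tau g(s),& m\ge3.\end{cases}
\]

\begin{Theorem}\label{test}
Let $m,n\ge2$ and let $P$ be positive. Suppose that some $\sigma\in[0,1]$ satisfies
\[
(\kappa-1)h(\sigma)\le1\qquad\mbox{and}\qquad L(\sigma)\le1 .
\]
Then $F_P$ has a unique fixed point in $\Delta_n$. Both the process \eqref{proc} and the power method converge to it from all initial vectors. If $L(\sigma)<1$, the convergence is $R$-linear.
\end{Theorem}

\pf {\bf I}. One step.

Let $X$ and $Y$ be the images under $P$ of $m$ pairs that are $(d,\rho)$-close, and let $s=d/\rho$. By Lemma \ref{expand},
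\[
X-Y=\sum_{W(\omega)>0}\bigl(\pi(\omega)-\pi(-\omega)\bigr)\bigl(q(\omega)-q(-\omega)\bigr).
\]
The weights are nonnegative and sum to $dG(s,\rho)\le dg(s)$, and $D(q(\omega),q(-\omega))\le\tau$. For $m=2$, the terms $\omega=(1,1)$, $(1,0)$, $(0,1)$ have weights $sd$, $(1-s)d$, $(1-s)d$. By convexity, the corresponding distances are at most $\tau$, $\tau_1$, $\tau_2$. In all cases,
\begin{equation}\label{stepD}
D(X,Y)\le L(s)\,d .
\end{equation}
Let $p_i$ be the smallest entry of $P$ with first index $i$, so that $p_i\le q_i(\omega)\le\kappa p_i$. The weights $b\pi(\omega)-a\pi(-\omega)$ sum to $-d$. By Lemma \ref{expand} and \eqref{Hid}, their positive parts sum to $dH(s,\rho)$. Therefore
\begin{equation}\label{stepR}
bX_i-aY_i\le dp_i\bigl((\kappa-1)H(s,\rho)-1\bigr),
\end{equation}
and the same holds with $X$ and $Y$ exchanged.

{\bf II}. Convergence.

Let $x^*$ be a fixed point; it is positive. Let $\Omega$ be the set of limit points of an orbit of either iteration, and suppose that $\Omega\ne\{x^*\}$. Put $d=\max_\Omega D(\cdot,x^*)$ and $\rho=\max_\Omega R(\cdot,x^*)$, so that $0<d\le\rho\le1$. Every $X\in\Omega$ has the form $Px^1\cdots x^m$ with all $x^l\in\Omega$. Hence {\bf I} applies with $Y=x^*$ and $s=d/\rho$.

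At a point where $D$ is maximal, \eqref{stepD} gives $L(s)\ge1$. At a point where $R$ is maximal, $bX_i=aY_i$ or $bY_i=aX_i$ for some $i$. Then \eqref{stepR} gives $(\kappa-1)H(s,\rho)\ge1$. By Lemma \ref{scalar}, $(\kappa-1)h(s)>1$, and so $s>\sigma$.

But $s>\sigma$ forces $L(s)<1$. For $m\ge3$, this is because $g$ is strictly decreasing. For $m=2$, it is because $L$ is affine with $L(\sigma)\le1$ and $L(1)=\tau<1$. This contradiction proves convergence to $x^*$. Applying it to constant orbits proves uniqueness.

{\bf III}. The rate.

If $L(\sigma)<1$, choose $s\in(0,1]$ near $\sigma$ with $L(s)<1$ and $(\kappa-1)h(s)<1$. Consider input pairs that are $(d,d/s)$-close, where $0<d\le s$. By \eqref{stepR} and $X_i+Y_i\le2\kappa p_i$,
\[
s(X_i-Y_i)=d(X_i+Y_i)+2(bX_i-aY_i)\le d(X_i+Y_i)\Bigl(1-\frac{1-(\kappa-1)h(s)}\kappa\Bigr),
\]
and likewise with $X$ and $Y$ exchanged. Together with \eqref{stepD}, this shows that $(X,Y)$ is $(\mu d,\mu d/s)$-close for some $\mu\in(0,1)$ independent of $d$. By {\bf II}, the orbit is eventually $(s,1)$-close to $x^*$. From then on, the bound on the error shrinks by the factor $\mu$ at least once every $m$ steps. \ep

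For $\sigma=0$, the condition $L(\sigma)<1$ becomes $\tau_1+\tau_2<1$ when $m=2$, which is the condition of Fasino and Tudisco \cite{ft}. When $m\ge3$ it becomes $m\tau<1$, the condition of Li and Ng \cite{ln} for the power method. So Theorem \ref{test} contains both criteria for positive tensors. For $m=2$, one may always take $\sigma=2/\sqrt{\max\{\kappa,5\}-1}$.

\section{Examples}

The values below are computed from the formulas of the preceding sections.

\begin{Example}
{\em For $m=3$, \eqref{gh} gives $g(s)=\frac32(1+(1-s)^2)$ and $h(s)=\frac14(3s^2-2s^3)$. If $n=7$, then $\bar s=\frac12$. The table compares some thresholds with the earlier bound $\delta>\frac{m-1}{mn}$, which is the condition $\alpha<1/m$.
\begin{center}
\begin{tabular}{c|ccc}
$(m,n)$ & $(2,3)$ & $(2,8)$ & $(3,7)$\\ \hline
earlier bound & $1/6$ & $1/16$ & $2/21$\\
$\delta_{m,n}$ & $1/12$ & $1/24$ & $1/15$
\end{tabular}
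\end{center}
For $m=2$ and $n=3$, formula \eqref{lam2} reduces to $\lambda=4\alpha/3$, in place of the factor $2\alpha$ in \cite{hq}. At $\delta=1/12$, Part {\bf IV} of the proof of Theorem \ref{power} gives $d_t\sim4/(3\sqrt t)$.}
\end{Example}

\begin{Example}
{\em Let $m=2$ and $n\ge3$. The tensor $S_\delta$ has $\tau_1=\tau_2=\tau=\alpha$ and $\kappa-1=\alpha/\delta$. The condition of \cite{ft} fails for $\delta\le\frac1{2n}$. Theorem \ref{test}, with $\sigma=\bar s$, applies for all $\delta\ge\delta_{2,n}$, which is the whole range in which the fixed point is unique.

Theorem \ref{test} also gives a condition that does not involve the dimension. For any positive tensor with $m=2$, we have $\tau\le(\kappa-1)/(\kappa+1)$ and $L(s)\le\tau(2-s)$. Taking $\sigma=\sqrt3-1$ shows that the second order process converges whenever $\kappa\le5+2\sqrt3$.}
\end{Example}

\begin{Example}
{\em Let $m=n=2$ and $\phi(u,v)=1-\delta-\alpha uv$, in the notation of Theorem \ref{two}. This is the noisy NAND gate of \cite{ep}. For $0<\delta<(3-\sqrt7)/4$, the fixed point of $u\mapsto\phi(u,u)$ has derivative less than $-1$, and the power method has an orbit of period two. The second order process still converges, by Theorem \ref{two}. For $\delta=0$ it has the periodic orbit $1,1,0,1,1,0,\ldots$, so positivity cannot be dropped from that theorem.}
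\end{Example}

\end{document}
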